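# NONLINEAR EIGENVALUE PROBLEMS WHOSE SOLUTIONS CANNOT BE CONTINUED

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper is concerned with connected sets of solutions of the variational eigenvalue problem

$$f'(x)^T=\lambda Ax,\qquad x\in R^n\setminus\{0\},\quad \lambda\in R, \tag{I1}$$

where $A$ is symmetric and positive definite. Minimizing $f$ gives an eigenvector on every ellipsoid $\|x\|_A=(x^TAx)^{1/2}=\rho$. On this basis Rauch [1971; Theorem 1.3.6, Corollary 1.3.7] obtains a "proper branch" of eigenvectors, that is, a one-to-one selection which need not be continuous. His complete algorithm finds one solution by descent, refines it by Newton's method, and then follows a branch by integrating

$$\frac{dx}{d\lambda}=[f''(x)-\lambda A]^{-1}Ax. \tag{I2}$$

The last two stages assume nonsingularity at the solution found. We ask how much continuity survives without that assumption. In particular, must there be even one solution that can be continued, however short the distance?

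For odd $n$, degree theory gives an affirmative answer (Leray and Schauder [1934]). It also gives a continuum bifurcating from each eigenvalue of odd multiplicity (Rabinowitz [1971]). Böhme [1972] constructed a smooth gradient problem in which no continuum issues from a bifurcation point. Toland [2021; Example C] refined this construction so that the nontrivial solutions contain no nonconstant path. These examples are planar, however, and in the plane continua of eigenvectors joining different ellipsoids cannot be avoided (Theorem 1.2.1).

We show that in higher even dimensions they can be avoided altogether. Our results are the following.

1. For every even $n\ge6$ there is a $C^\infty$ function $f$ for which **the whole solution set of (I1) is totally disconnected**. For $n=4$ there is one for which $\|x\|_A$ and $\lambda$ are constant on every connected set of solutions. In both cases $f$ can be taken even, uniformly convex, and arbitrarily close to $\frac12x^TAx$ in any given $C^k$ norm (Theorem 3.1.1).
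2. Consequently, a connected set of eigenvectors meeting two different ellipsoids exists for every smooth $f$ **if and only if $n$ is odd or $n=2$** (Corollary 3.1.2).
3. In every dimension, and for every $f\in C^1$, the set of pairs $(\|x\|_A,\lambda)$ belonging to solutions contains a continuum joining any two positive values of the norm (Corollary 1.3.2).

Thus a plot of eigenvalue against norm always contains a connected branch, even when no two solutions lie in a connected set of solutions. We do not decide whether the solution set can be totally disconnected when $n=4$.

The examples for $n\ge6$ come from a general theorem. On every closed connected manifold of dimension at least four and Euler characteristic zero, there is a smooth family of functions, with any prescribed number of parameters, whose critical points together form a totally disconnected set (Theorem 2.3.2).

The obstacle is that a minimizer which is an isolated critical point has local degree one, and therefore lies on a continuum. A construction by successive small perturbations must avoid such points at every stage. Ours keeps the function invariant under a free circle action near its critical set. It uses that action to break the critical set into small pieces, and then creates a new free action near each piece.

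Several ingredients have precedents. The sawtooth functions of Lemma 2.2.1 combine Böhme's device with the disjoint transversals of Wilson [1966]. Lemma 2.2.3 is related to Wilson's plugs and to the round handles of Asimov [1975]. Section 2.1 adapts the construction of Lyapunov functions in Conley [1978], and the repeated change of circle action recalls Anosov and Katok [1970].

Chapter I contains the positive results. Chapter II constructs the families of functions, and Chapter III applies them to (I1).

## CHAPTER I. Continua Which Always Exist

### 1.1 Notation

The substitution $x=A^{-1/2}y$ reduces (I1) to the case $A=I$, which we assume from now on. The Euclidean norm is $|x|$, and $\mathcal E(f)\subset R^n\setminus\{0\}$ is the set of eigenvectors. The eigenvalue is $\lambda(x)=f'(x)x/|x|^2$, so the solution set of (I1) is homeomorphic to $\mathcal E(f)$.

Smooth means $C^\infty$. A closed manifold is smooth, compact and without boundary, and carries some Riemannian metric. A continuum is a compact connected set, and a *box* is a product of bounded open intervals.

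A *family* is a real function $\Phi(x,t)$ on an open subset of a product of manifolds $M\times P$. The sets $t=\text{const}$ are its *slices*. We write $\nabla\Phi$ for the gradient along the slices and call

$$K(\Phi)=\{(x,t)\mid\nabla\Phi(x,t)=0\}$$

the critical set. A *field* is a smooth vector field tangent to the slices.

We use three standard facts.

**(F1)** (Whyburn [1958]) If no connected subset of a compact metric space meets both of two disjoint closed sets, then the space is a disjoint union of two compact sets, one containing each.

**(F2)** (Leray and Schauder [1934]; see Mawhin [1999]) Let $U\subset R^m$ be open and bounded, and let $T:\bar U\times[a,b]\to R^m$ be continuous and nonzero on $\partial U\times[a,b]$. If $\deg(T(\cdot,a),U,0)\ne0$, then the zero set of $T$ contains a continuum meeting $U\times\{a\}$ and $U\times\{b\}$.

**(F3)** (Minimax principle; see Struwe [2008; Chapter II]) Let $G$ be a $C^1$ function on a complete Riemannian manifold which satisfies the Palais–Smale condition. Let $m=\inf_h\max_DG\circ h$, where $h$ ranges over the continuous extensions to a closed ball $D$ of a given map on $\partial D$. If $m$ is finite and exceeds the maximum of $G\circ h$ on $\partial D$, then $m$ is a critical value.

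### 1.2 Odd Dimensions and the Plane

The following consequence of degree theory is classical in substance. It marks the limits of our examples.

**Theorem 1.2.1** Let $f\in C^1(R^n\setminus\{0\})$. If $n$ is odd, then for all $0<a<b$ the set $\mathcal E(f)$ contains a continuum meeting the spheres $|x|=a$ and $|x|=b$. If $n=2$, this holds for some $0<a<b$.

**Proof.** Let $n$ be odd. For $|\omega|=1$ let $v(\omega,\rho)$ be the component of $f'(\rho\omega)^T$ orthogonal to $\omega$. On the closure of $U=\{\frac12<|y|<2\}$ put

$$T(y,\rho)=v(y/|y|,\rho)+(|y|-1)y.$$

Then $T=0$ exactly when $|y|=1$ and $\rho y\in\mathcal E(f)$. Scaling $v$ to zero creates no zeros on $\partial U$. Hence the degree is that of $(|y|-1)y$ on $U$, namely $1-(-1)^n=2$, and (F2) applies.

For $n=2$ put $T(\theta,\rho)=\partial_\theta[f(\rho\cos\theta,\rho\sin\theta)]$. If $T\equiv0$, every nonzero vector is an eigenvector. Otherwise, since $T$ has mean zero in $\theta$, there are $\theta_1<\theta_2$ and $0<a<b$ with $T(\theta_1,\rho)T(\theta_2,\rho)<0$ for $\rho\in[a,b]$. Apply (F2) with $U=(\theta_1,\theta_2)$. ∎

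### 1.3 The Norm–Eigenvalue Diagram

The next result needs no condition on the dimension. Its proof uses the discrete action of Chaperon [1984] and a minimax critical value as in Viterbo [1992]. Related connectedness results in symplectic topology are given by Asano, Guillermou, Humilière, Ike and Viterbo [2023].

**Theorem 1.3.1** Let $M$ be a closed manifold, $a<b$, and $F$ a $C^1$ family defined near $M\times[a,b]$ in $M\times R$. Then

$$L=\{(t,\partial_tF(x,t))\mid(x,t)\in K(F)\}$$

contains a continuum in $[a,b]\times R$ which meets both lines $t=a$ and $t=b$.

**Proof.** After multiplying by a cutoff in $t$ equal to one near $[a,b]$, we may assume that $F$ is defined on $M\times R$ and has compact support.

Suppose the assertion fails. By (F1), $L\cap([a,b]\times R)$ is a disjoint union of compact sets $L_0,L_1$, with $t<b$ on $L_0$ and $t>a$ on $L_1$. The sets $L_0\cup\{t\le a\}$ and $L_1\cup\{t\ge b\}$ cover $L$ and are a positive distance apart. Hence there are $\eta>0$ and a smooth $\chi(t,p)$, with values in $[0,1]$ and bounded derivative, which equals $0$ within distance $\eta$ of the first set and $1$ within distance $\eta$ of the second.

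Fix $s>2\max|F|$ and an integer $k$ so large that $\varepsilon=s/k$ satisfies $\varepsilon\sup|\chi_p|<\eta$. For $c\in[a,b]$ and $\xi=(u_0,\dots,u_{k-1},p_0,\dots,p_{k-1})\in R^{2k}$, put $u_k=0$, $t_j=c+u_j$, and

$$Q(\xi)=\sum_{j=1}^kp_{j-1}(u_j-u_{j-1}),\qquad G_c(x,\xi)=Q(\xi)+F(x,t_0)-\varepsilon\sum_{j=1}^k\chi(t_j,p_{j-1}).$$

At a critical point of $G_c$ we have $\nabla F(x,t_0)=0$ and $p_0=\partial_tF(x,t_0)$, so $(t_0,p_0)\in L$. Moreover,

$$t_j-t_{j-1}=\varepsilon\chi_p(t_j,p_{j-1})\quad(1\le j\le k),\qquad p_{j-1}-p_j=\varepsilon\chi_t(t_j,p_{j-1})\quad(1\le j<k).$$

If $(t_{j-1},p_{j-1})=(t_0,p_0)$, the first equation places $(t_j,p_{j-1})$ at distance less than $\eta$ from $L$. Both right sides then vanish. By induction $t_j=t_0$ and $p_j=p_0$ for all $j$, and in particular $t_0=t_k=c$.

The critical value is therefore $F(x,c)-s\chi(c,p_0)$, where $\chi(c,p_0)\in\{0,1\}$. Thus $-s/2$ is never a critical value of $G_c$. All critical values of $G_a$ lie above $-s/2$, and all those of $G_b$ lie below it.

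On the other hand, $Q$ is nondegenerate, $|G_c-Q|\le2s$, and $G_c-Q$ has bounded derivative. Hence $G_c$ satisfies the Palais–Smale condition. Let $V_-$ and $V_+$ be the negative and positive spectral subspaces of $Q$. Choose $x_0\in M$ and a ball $D\subset V_-$ about $0$ with $Q<-4s$ on $\partial D$.

Let $h:D\to M\times R^{2k}$ be continuous with $h(\xi)=(x_0,\xi)$ on $\partial D$. Its $V_-$ component has degree one, so $h(D)$ meets $M\times V_+$, where $G_c\ge-2s$. On $h(\partial D)$ we have $G_c<-2s$. By (F3), the corresponding minimax value $m(c)$ is critical. It is continuous in $c$, because $\partial_cG_c$ is bounded. It must therefore take the value $-s/2$, a contradiction. ∎

**Corollary 1.3.2** For every $n$, every $f\in C^1(R^n\setminus\{0\})$ and all $0<a<b$, the set $\{(|x|,\lambda(x))\mid x\in\mathcal E(f)\}$ contains a continuum meeting $\{a\}\times R$ and $\{b\}\times R$.

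**Proof.** Apply the theorem on $[a^2/2,b^2/2]$ to $F(\omega,t)=f(\sqrt{2t}\,\omega)$, $\omega\in S^{n-1}$. Its critical points correspond to eigenvectors, and $\partial_tF=\lambda(\sqrt{2t}\,\omega)$. ∎

## CHAPTER II. Families of Functions with Disconnected Critical Sets

Throughout this chapter $M$ and $P$ are closed manifolds, $d=\dim M$, and $N=M\times P$.

### 2.1 Passage to the Limit

We first show that it suffices to make changes near the critical set, with no control on their size.

**Lemma 2.1.1** Let $\Phi\in C^\infty(N)$ and let $U\supset K(\Phi)$ be open. There is an $H\in C^\infty(N)$ such that $\nabla H=0$ near $K(\Phi)$ and $\langle\nabla\Phi,\nabla H\rangle\ge0$ on $N$, with strict inequality on $N\setminus U$.

**Proof.** Fix $p=(x_0,t_0)\notin K(\Phi)$ and a smooth function $b$ with $b(p)=1$ whose support misses $K(\Phi)$. For small $|s|$,

$$\langle\nabla\Phi,\nabla(\Phi+sb)\rangle>0\quad\text{on }N\setminus K(\Phi).$$

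By Sard's theorem we can choose such an $s$ so that $c=\Phi(p)+s$ is not a critical value of $\Phi(\cdot,t_0)$. By compactness there are $\eta>0$ and a neighborhood $V$ of $t_0$ with $|\Phi-c|>\eta$ on $K(\Phi)\cap(M\times V)$.

Take a smooth nondecreasing $g$ with $g'(c)>0$ and $g'=0$ outside $[c-\eta,c+\eta]$. Take a smooth $a\ge0$ supported in $V$ with $a(t_0)>0$. Then $H_p=a(t)g(\Phi+sb)$ satisfies $\nabla H_p=0$ near $K(\Phi)$ and $\langle\nabla\Phi,\nabla H_p\rangle\ge0$, strictly so near $p$. Since $N\setminus U$ is compact, a finite sum of such functions serves as $H$. ∎

**Definition 2.1.2** A property of compact subsets of $N$ is *stable* if each compact set having it has a neighborhood all of whose compact subsets have it.

**Lemma 2.1.3** Let $\Pi_1,\Pi_2,\dots$ be stable properties and let $\mathcal C\subset C^\infty(N)$ be nonempty. Suppose that for each $\Phi\in\mathcal C$, each open $W\supset K(\Phi)$ and each $k$, there is a $\tilde\Phi\in\mathcal C$, equal to $\Phi$ outside a compact subset of $W$, such that $K(\tilde\Phi)$ has $\Pi_k$.

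Then there is an $F\in C^\infty(N)$ such that $K(F)$ has every $\Pi_k$. Moreover, $F$ and $\partial_tF$ are constant on each connected subset of $K(F)$ that lies in one slice.

**Proof.** Begin with any $\Phi_0\in\mathcal C$ and $W_0=N$. Given $\Phi_{k-1}$ and an open $W_{k-1}\supset K(\Phi_{k-1})$, let $\Phi_k$ be supplied by the hypothesis for $\Pi_k$. Then $K(\Phi_k)\subset W_{k-1}$.

Choose an open $U_k$ with $K(\Phi_k)\subset U_k\subset W_{k-1}$, all of whose compact subsets have $\Pi_k$. Let $H_k$ be given by Lemma 2.1.1 for $\Phi_k$ and $U_k$. Choose an open $W_k$ with $K(\Phi_k)\subset W_k\subset U_k$ on which $\nabla H_k=0$. Finally put

$$F=\sum_{k\ge1}\delta_kH_k,\qquad\delta_k>0,\quad\delta_k\|H_k\|_{C^k}\le2^{-k}.$$

The series converges with all its derivatives.

Let $p\notin\bigcap W_k$, and let $m$ be the least index with $p\notin W_m$. For $j<m$ we have $\nabla H_j(p)=0$. For $j\ge m$ we have $\Phi_j=\Phi_m$ near $p$, so $\langle\nabla\Phi_m,\nabla H_j\rangle\ge0$ at $p$. The inequality is strict for $j=m+1$, since $p\notin U_{m+1}$. Hence $\nabla F(p)\ne0$.

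Thus $K(F)\subset W_k\subset U_k$ for all $k$, which proves the first assertion. On the open set $W_k$, both $H_k$ and $\partial_tH_k$ are locally constant along slices. Summation gives the second assertion. ∎

### 2.2 Two Local Constructions

The first construction confines critical points to small disjoint boxes. A *flow box* for a field $X$ is a box in local coordinates $(z,y,t)$, defined near its closure, such that $y\in R^{d-1}$, $t$ consists of coordinates of $P$, and $X=\partial_z$. Every point where $X\ne0$ lies in arbitrarily small flow boxes.

**Lemma 2.2.1** Let $X$ be a nowhere zero field on an open set $W\subset N$, let $Z\subset W$ be compact, and let $\varepsilon>0$. There are an $S\in C_c^\infty(W)$, finitely many flow boxes $B_i$ of diameter less than $\varepsilon$ with disjoint closures in $W$, and compact sets $E_i\subset B_i$, such that

$$XS\ge0\ \text{ on }W\setminus\bigcup E_i,\qquad XS>0\ \text{ on }Z\setminus\bigcup E_i.$$

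**Proof.** Choose finitely many flow boxes $(-2\ell,2\ell)\times G$, of diameter less than $\varepsilon$ and with closure in $W$, together with compact sets $G'\subset G$ such that the sets $[-\ell,\ell]\times G'$ cover $Z$.

We treat these flow boxes in turn and choose pairwise disjoint *plates* in them. For $\zeta\in G'$, the segment $[-\ell,\ell]\times\{\zeta\}$ meets the earlier plates in a finite set, since those are compact and transverse to $X$. Hence there are an open interval $I\subset(-\ell,\ell)$ and a box $G_\zeta\ni\zeta$, with $\bar G_\zeta\subset G$, such that $I\times\bar G_\zeta$ misses the earlier plates. Finitely many of these boxes, say $G_i$, cover $G'$. Choose distinct numbers $z_i$ in the corresponding intervals. The new plates are $\{z_i\}\times\bar G_i$.

When all plates have been chosen, take $\gamma>0$ so small that the boxes $B_i=(z_i-2\gamma,z_i+2\gamma)\times G_i$ have disjoint closures, each within its original flow box.

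Choose nonnegative $\beta_i\in C_c^\infty(G_i)$ so that those belonging to each original flow box have a positive sum on its $G'$. Choose $\phi_i\in C_c^\infty(-2\ell,2\ell)$ with $\phi_i'(z)\ge0$ for $|z-z_i|\ge\gamma$, strictly so if also $|z|\le\ell$. Then

$$S=\sum_i\phi_i(z)\beta_i(y,t),\qquad E_i=[z_i-\gamma,z_i+\gamma]\times\operatorname{supp}\beta_i$$

have the required properties, each term being written in its own coordinates. ∎

The second construction produces the following kind of symmetry.

**Definition 2.2.2** A smooth family $\Phi$ is *round* if some open neighborhood of $K(\Phi)$ carries a smooth free circle action which preserves $t$ and $\Phi$.

**Lemma 2.2.3** Let $\Omega$ be a box in the variables $(z,t)$, where $z\in R$. Let $\phi\in C^\infty(\Omega)$ satisfy $\partial_z\phi>0$ outside a compact set $E\subset\Omega$. For each $\eta>0$ there is a $g\in C_c^\infty(\Omega\times\{w\in R^2:|w|<\eta\})$ with $|g|\le\eta$ such that

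$$\Theta=\phi(z,t)+|w|^2+g(z,t,w),$$

with slice variables $(z,w)$, is round and has compact critical set. The circle acts by rotation of $w$.

**Proof.** *Step 1: a loop of functions on the plane.* Let $J=(0,\frac13)+\mathbb Z$. We construct a smooth $\psi(s,w)=|w|^2+u(s,w)$, of period one in $s$, and a constant $c_0>0$ with these properties:

(i) $u=0$ for $|w|\ge8$, and $u(s,\cdot)$ is radial for $s\in J$.

(ii) $\partial_su\ge c_0$ wherever $\nabla_w\psi=0$, except possibly at points with $s\in J$ and $w\ne0$.

Let $q$ be smooth and radial, with $0\le q\le|w|^2$, $q=0$ for $|w|\le5$, and $q=|w|^2$ for $|w|\ge6$. Let $\beta$ be smooth, radial and supported in $|w|<1$, with $0\le\beta\le1=\beta(0)$. Let $e$ be a unit vector. Let $\tau$ map $[0,1]$ smoothly onto itself, with $\tau'>0$ in the interior and all derivatives zero at the ends. Write $\tau_j=\tau(3s-j)$ and define

$$\psi_0(s,w)=\begin{cases}(1-\tau_0)|w|^2+\tau_0\,[q(w)+\beta(w)],&0\le s\le\frac13,\\ q(w)+\beta(w-3\tau_1e),&\frac13\le s\le\frac23,\\ (1-\tau_2)[q(w)+\beta(w-3e)]+\tau_2|w|^2,&\frac23\le s\le1.\end{cases}$$

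This function extends smoothly and periodically in $s$, and equals $|w|^2$ for $|w|\ge6$.

On the first interval $\psi_0$ is radial, and $\partial_s\psi_0(s,0)>0$ for $s\in J$. On the second, $\partial_s\psi_0$ vanishes for $|w|\ge4$ and equals $-3(\partial_s\tau_1)\,e\cdot\nabla_w\psi_0$ for $|w|<5$. It therefore vanishes wherever $\nabla_w\psi_0$ does. On the third, $\partial_s\psi_0\ge0$ everywhere, because $\beta(w-3e)$ is supported in $2\le|w|\le4$ and so $q(w)+\beta(w-3e)\le|w|^2$.

Take a smooth $\kappa(s)$ of period one with $\kappa'>0$ outside $[\frac19,\frac29]+\mathbb Z$. Take a radial cutoff $\chi$ equal to one for $|w|\le7$ and zero for $|w|\ge8$. Put $\psi=\psi_0+\delta\kappa(s)\chi(w)$. For small $\delta>0$, the zeros of $\nabla_w\psi$ are those of $\nabla_w\psi_0$, and $\partial_s\psi(s,0)>0$ on $[\frac19,\frac29]$. Hence $\partial_s\psi>0$ on the set considered in (ii). That set is compact modulo the period, so $c_0$ exists.

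*Step 2: running the loop rapidly.* Choose $a,b\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $a=1$ near $E$ and $b=1$ near $\operatorname{supp}a$. There is an $m>0$ with $\partial_z\phi\ge m$ on $\operatorname{supp}b\cap\{a<1\}$. For constants $0<r_0\le r$ and $\Lambda>0$, put

$$\alpha=r_0+ra(z,t),\qquad g=b\,\alpha^2\,u(\Lambda z,w/\alpha).$$

We have $\alpha\le2r$ and $\partial_z\alpha=r\,\partial_za$, and $u$ is periodic in $s$ and compactly supported in $w$. Differentiation therefore gives

$$\bigl|\partial_z\Theta-\partial_z\phi-b\Lambda\alpha^2(\partial_su)(\Lambda z,w/\alpha)\bigr|\le Cr^2, \tag{2.2.1}$$

with $C$ independent of $r$, $r_0$ and $\Lambda$.

First choose $r$ so that $Cr^2<m/2$, $16r<\eta$ and $4r^2\max|u|\le\eta$. This gives the required support and bound for $g$. Then choose $\Lambda$, and finally $r_0$, so that

$$\Lambda r^2c_0>m+\max_{\operatorname{supp}b}|\partial_z\phi|,\qquad\Lambda r_0^2\max|\partial_su|<m/2.$$

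Every critical point of $\Theta$ lies in the compact set $\operatorname{supp}b\times\{|w|\le16r\}$. If $a=0$ at such a point, then $\alpha=r_0$, and (2.2.1) gives $\partial_z\Theta>0$, which is impossible. Hence $a>0$. Near the point we then have $\Theta=\phi+\alpha^2\psi(\Lambda z,w/\alpha)$, so $\nabla_w\psi$ vanishes at $(\Lambda z,w/\alpha)$.

Unless $\Lambda z\in J$ and $w\ne0$, property (ii) and (2.2.1) give

$$\partial_z\Theta>\partial_z\phi+\Lambda\alpha^2c_0-m/2.$$

The right side is positive, by the definition of $m$ if $a<1$ and by the choice of $\Lambda$ if $a=1$. Thus $K(\Theta)$ lies in the open set $\{\Lambda z\in J,\ 0<|w|<\eta\}$. There the rotations of $w$ act freely, and by (i) they preserve $\Theta$. ∎

### 2.3 Dimension at Least Four

Lemma 2.2.3 needs two transverse variables in which the function is a definite quadratic form. When $d\ge4$, rapid oscillations will supply them.

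**Lemma 2.3.1** Let $d\ge4$, and let $B$ be a box in the variables $(z,y,t)$, with $y\in R^{d-1}$. Let $\Psi$ be smooth near $\bar B$, with $\partial_z\Psi>0$ on $\bar B\setminus E$ for some compact $E\subset B$. Then there is a round family on $B$ which equals $\Psi$ outside a compact subset of $B$.

**Proof.** Choose boxes $B_0,B_1$ with $E\subset B_0$, $\bar B_0\subset B_1$ and $\bar B_1\subset B$. Write $B_j=\Omega_j\times Y_j$, where $(z,t)\in\Omega_j$ and $y\in Y_j$. Let $\chi\in C_c^\infty(B)$ equal one on $B_1$.

Choose smooth functions $c,\sigma$ on $R$ such that $c$ has period two, $c'$ vanishes only at the integers, $\sigma(v+1)=\sigma(v)+1$, and

$$c(v)=c(j)+(-1)^j(v-j)^2,\quad\sigma(v)=j\qquad\text{for }|v-j|\le\tfrac14,\ j\in\mathbb Z.$$

Let $\sigma_m(y)$ have components $\sigma(my_i)/m$, so that $\sigma_m(y)-y=O(1/m)$. For large $m$ define

$$\Psi_1=\Psi+\chi\Bigl[\Psi(z,\sigma_m(y),t)-\Psi(z,y,t)+m^{-1/2}\sum_ic(my_i)\Bigr].$$

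As $m\to\infty$, $\partial_z\Psi_1\to\partial_z\Psi$ uniformly. Hence $K(\Psi_1)\subset B_0$ for large $m$. On $B_1$,

$$\partial_{y_i}\Psi_1=\sigma'(my_i)\,(\partial_{y_i}\Psi)(z,\sigma_m(y),t)+m^{1/2}c'(my_i).$$

If $my_i$ is at distance at least $\frac14$ from the integers, the second term dominates for large $m$. Otherwise the first term is zero, and the second vanishes only when $my_i$ is an integer. Thus all critical points lie on the sets $\Omega_0\times\{y^*\}$, where $y^*$ ranges over the finite set $Y_0\cap m^{-1}\mathbb Z^{d-1}$.

Fix $m$ so large that, in addition, the disjoint open cubes of half-width $1/(4m)$ about these points lie in $Y_1$. On the product of $\Omega_1$ with one such cube,

$$\Psi_1=\phi(z,t)+m^{3/2}\sum_{i=1}^{d-1}\pm(y_i-y_i^*)^2,\qquad\phi=\Psi(z,y^*,t)+\text{const},$$

and $\partial_z\phi>0$ outside $\bar\Omega_0$.

Since $d-1\ge3$, two of the signs agree. We may take them to be positive, because replacing $(\Psi_1,z)$ by $(-\Psi_1,-z)$ preserves the condition on $\phi$. After an affine change of $y$,

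$$\Psi_1=\phi(z,t)+|w|^2+Q(v),\qquad w\in R^2,\quad v\in R^{d-3},$$

where $Q$ is a nondegenerate quadratic form.

Choose a cutoff $\vartheta(v)$ equal to one near $0$ and compactly supported within the range of $v$. Add $\vartheta(v)g(z,t,w)$, with $g$ from Lemma 2.2.3 on $\Omega_1$. For small $\eta$ this term is compactly supported in the product under consideration, and $\nabla Q+g\nabla\vartheta$ vanishes only at $v=0$. Near $v=0$ the new family is $\Theta+Q(v)$, which is round. Doing this for every $y^*$ completes the proof. ∎

**Theorem 2.3.2** Let $M$ be a closed connected manifold of dimension at least four and Euler characteristic zero, and let $P$ be any closed manifold. There is an $F\in C^\infty(M\times P)$ for which $K(F)$ is totally disconnected.

**Proof.** Let $\Pi_k$ be the property of being covered by finitely many disjoint open sets of diameter less than $1/k$. It is stable, and a compact set having every $\Pi_k$ is totally disconnected.

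Let $\mathcal C$ consist of those $\Phi\in C^\infty(N)$ for which there is a nowhere zero field $Y$ near $K(\Phi)$ with $Y\Phi=0$. This class contains all round families on $N$. It also contains $\Phi=0$, since $M$ has a nowhere zero vector field by Hopf's theorem.

We verify the hypothesis of Lemma 2.1.3. Given $\Phi$, $W$ and $k$, shrink $W$ so that $Y$ is defined on it. The field $X=Y+\nabla\Phi$ is nowhere zero, since its summands are orthogonal, and $X\Phi=|\nabla\Phi|^2$. Apply Lemma 2.2.1 with $Z=K(\Phi)$ and $\varepsilon=1/k$. Then

$$X(\Phi+S)>0\quad\text{on }W\setminus\bigcup E_i.$$

Now apply Lemma 2.3.1 to $\Phi+S$ in each $B_i$. The resulting family equals $\Phi$ outside a compact subset of $W$. It is round, and its critical set lies in $\bigcup B_i$ and so has $\Pi_k$. ∎

### 2.4 Dimension Three

When $d=3$, the two transverse signs may differ, and the preceding argument fails. We can still disconnect the critical set in the direction of the parameter.

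Let $P=R/\mathbb Z$. Intervals in $P$ are understood to have length strictly between zero and one.

**Definition 2.4.1** A compact set is *cut over* $[t_-,t_+]$ if its part over this interval is a disjoint union of compact sets $Z_-,Z_+$, with $t<t_+$ on $Z_-$ and $t>t_-$ on $Z_+$.

This property is stable, as one sees by taking small disjoint neighborhoods of $Z_-$ and $Z_+$. It also passes from an interval to any larger one.

**Lemma 2.4.2** Regard $Q=\pm w_1^2\pm w_2^2$ as a family on $S^1\times R^2\times P$, with slice variables $(\theta,w)$. Let $I$ be a closed interval and $\eta>0$. There is a smooth family $\Theta$, equal to $Q$ outside a compact subset of $S^1\times\{|w|<\eta\}\times\operatorname{int}I$, whose critical set is cut over $I$. It is round over every open interval that avoids two particular values of $t$.

**Proof.** *The definite case.* After a change of sign, $Q=|w|^2$. Put $r=\eta/3$, and choose $t_1<t_2$ in $\operatorname{int}I$.

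Apply Lemma 2.2.1 to $X=\partial_\theta$ with $Z=W=S^1\times P$. This gives a function $S$ with $\partial_\theta S>0$ outside compact subsets of disjoint flow boxes $\Omega_i$. We take these boxes so small that none meets both $t=t_1$ and $t=t_2$.

Let $\vartheta(w)$ be a cutoff supported in $|w|<r$ and equal to one near $0$. For small $\delta>0$, the $w$-gradient of $|w|^2+\delta\vartheta S$ vanishes only at $w=0$. Apply Lemma 2.2.3 to $\phi=\delta S$ in each $\Omega_i$, within a disc where $\vartheta=1$. We obtain a round family $\Psi$, equal to $|w|^2$ for $|w|\ge r$. Its critical set is the union of compact sets $K_i\subset\Omega_i\times\{|w|<r\}$.

Let $q=\zeta(|w|)|w|^2$, where $\zeta$ is smooth and nondecreasing, vanishes exactly on $[0,r]$, and equals one on $[2r,\infty)$. Let $\mu:P\to[0,1]$ be smooth and equal to one outside a compact subset of $\operatorname{int}I$. Require that $\mu$ vanish only at $t_1$ and $t_2$, and there to infinite order. Then

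$$\Theta=\begin{cases}(1-\mu)q+\mu\Psi,&t\in[t_1,t_2],\\(1-\mu)q+\mu|w|^2,&\text{otherwise}\end{cases}$$

is smooth and has no critical points with $|w|>r$. Its critical set is $\{w=0\}$ for $t\notin[t_1,t_2]$, is $\{|w|\le r\}$ for $t=t_1,t_2$, and agrees with $K(\Psi)$ for $t_1<t<t_2$. It is round over intervals avoiding $t_1$ and $t_2$.

Over $I$, let $Z_-$ consist of the critical points with $t\le t_1$, together with the parts over $[t_1,t_2]$ of those $K_i$ that meet $t=t_1$. Let $Z_+$ consist of the critical points with $t\ge t_2$, together with the parts over $[t_1,t_2]$ of the other $K_i$. These sets give the required cut.

*The indefinite case.* Let $Q=w_1^2-w_2^2$ and $t_0\in\operatorname{int}I$. Let $h$ be a diffeomorphism of the $(w_2,t)$-plane which is the identity outside the disc of radius $\delta$ about $(0,t_0)$ and is the half-turn near the center. Let $\ell(w_2,t)$ be its first component. With a cutoff $\vartheta$ supported in $|w|<\eta$ and equal to one for $|w|\le\eta/2$, put

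$$Q_1=Q-2\vartheta(w)\int_0^{w_2}(\ell(v,t)-v)\,dv.$$

The added term has $w$-gradient $O(\delta)$. Hence, for small $\delta$, all critical points lie in $|w|<\eta/2$, where $\nabla_wQ_1=(2w_1,-2\ell)$. Over $I$ the critical set is therefore $S^1\times\Gamma$, where $\Gamma=\{w_1=0,\ \ell=0\}$. This is a single arc joining the two ends of $I$, and it meets them only at its endpoints.

On a small set $\{|w|<\eta'\}\times I'$, with $I'$ a closed interval about $t_0$, we have $\ell=-w_2$ and thus $Q_1=|w|^2$. There $\Gamma$ is the segment $\{0\}\times I'$. Apply the definite case within this set.

Removing the interior of the segment from $\Gamma$ leaves two disjoint closed arcs. Each joins one end of the segment to one end of $I$. Each of the two compact sets supplied by the definite case contains exactly one end circle of $S^1\times\{0\}\times I'$. Adjoin to it the product of $S^1$ with the corresponding arc. This gives a cut over $I$. Near the critical points outside the small set, rotation of $\theta$ supplies the circle action. ∎

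**Theorem 2.4.3** Let $M$ be a closed three-manifold with a smooth free circle action, and let $P=R/\mathbb Z$. There is an $F\in C^\infty(M\times P)$ such that $K(F)$ is cut over every closed interval. Both $F$ and $\partial_tF$ are constant on each connected subset of $K(F)$ lying in one slice.

**Proof.** Let $\mathcal C$ consist of the smooth families for which every open interval contains an open subinterval over which the family is round. It contains $\Phi=0$. Enumerate the closed intervals with rational endpoints, and let $\Pi_k$ mean being cut over the $k$th one. We again verify the hypothesis of Lemma 2.1.3.

Given $\Phi$, $W$ and $k$, choose an open subinterval $I_0$ of the $k$th interval over which $\Phi$ is round. Let $O\subset M\times I_0$ carry the circle action. The critical set over $I_0$ is invariant. Keeping only the orbits contained in $W$, we may therefore assume $O\subset W$. The function $\Phi$ descends to the three-manifold $O/S^1$, on which $t$ is a submersion.

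Fix $t_0\in I_0$. On the surface $t=t_0$ in the quotient, the critical set is compact. By the density of Morse functions, we can add a small invariant function with compact support in $O$ so that this surface has only finitely many critical points, all nondegenerate. The family remains round over $I_0$ and remains in $\mathcal C$.

The Morse lemma with a parameter now gives a closed interval $I\subset I_0$ about $t_0$ over which the critical set lies in finitely many disjoint tubes $S^1\times\{|w|<\eta\}\times I\subset O$. In each tube the family has the form $c(t)\pm w_1^2\pm w_2^2$. Apply Lemma 2.4.2 in each. The resulting family belongs to $\mathcal C$, equals $\Phi$ outside a compact subset of $W$, and has its critical set cut over $I$. ∎

## CHAPTER III. Application to Nonlinear Eigenvalue Problems

### 3.1 The Examples

We now let the logarithm of the norm play the part of the parameter.

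**Theorem 3.1.1** Let $n\ge4$ be even, $k\ge2$, and $\varepsilon>0$. There is an even function $h\in C^\infty(R^n)$, vanishing to infinite order at $0$, whose derivatives of order at most $k$ are bounded by $\varepsilon$, such that $f(x)=\frac12|x|^2+h(x)$ has the following properties.

(a) Both $|x|$ and $\lambda(x)$ are constant on every connected subset of $\mathcal E(f)$.

(b) If $n\ge6$, then $\mathcal E(f)$ is totally disconnected.

**Proof.** Let $M$ be the real projective space of dimension $n-1$, and let $P=R/\mathbb Z$. Since $M$ has odd dimension, its Euler characteristic is zero. For $n\ge6$ take $F$ from Theorem 2.3.2. For $n=4$, identify $R^4$ with $\mathbb C^2$. Then $[x]\mapsto[e^{i\theta/2}x]$ is a free circle action on $M$, and we take $F$ from Theorem 2.4.3.

Let $\pi(x)=([x],\log|x|\bmod1)$. This is a covering map from $R^n\setminus\{0\}$ onto $M\times P$. Put

$$h(x)=\delta\exp(-|x|^2-|x|^{-2})\,F(\pi(x)),\qquad h(0)=0.$$

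The derivatives of $F\circ\pi$ of order $j$ are $O(|x|^{-j})$. Hence $h$ is smooth, vanishes to infinite order at $0$, and satisfies the stated bounds for small $\delta>0$. On each sphere, $f$ is a constant plus a positive multiple of $F\circ\pi$. Therefore

$$\mathcal E(f)=\pi^{-1}(K(F)).$$

If $n\ge6$, a connected subset of $\mathcal E(f)$ is mapped by $\pi$ to a single point. The fibers of $\pi$ are discrete, so (b) follows, and with it (a).

Let $n=4$, and take $0<a<b$ with $\log(b/a)<1$. The cut over $[\log a,\log b]$ divides $\mathcal E(f)$ into two disjoint relatively closed sets, one lying in $|x|<b$ and the other in $|x|>a$. Such $a,b$ can be chosen between any two distinct norms. Hence every connected subset lies on one sphere. On a fixed sphere, $\lambda(x)$ is an affine function of $F(\pi(x))$ and $\partial_tF(\pi(x))$. It is therefore constant on that subset by Theorem 2.4.3. ∎

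For small $\varepsilon$ the function $f$ is uniformly convex. Combining the theorem with Theorem 1.2.1 gives the exact range of dimensions.

**Corollary 3.1.2** The following statements are equivalent.

(i) Either $n$ is odd or $n=2$.

(ii) Every $f\in C^1(R^n)$ has a connected set of eigenvectors meeting two different spheres about $0$.

(iii) Every even, uniformly convex $f\in C^\infty(R^n)$ has such a set.

The examples cannot be made real analytic. For analytic $f$, the set $\mathcal E(f)\cap\{1\le|x|\le2\}$ is compact and semianalytic, so it has finitely many components. It meets every sphere of radius between one and two, so some component meets more than one.

### 3.2 Continuation and Bifurcation

We return to the hypotheses needed for Newton's method and for (I2).

**Corollary 3.2.1** For the functions of Theorem 3.1.1, the $n\times(n+1)$ matrix

$$[\,f''(x)-\lambda I,\ \ -x\,]$$

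has rank less than $n$ at every solution of (I1).

**Proof.** If the rank were $n$, the nearby solutions would form a smooth arc with a nonzero tangent $(v,\nu)$ in the kernel of the matrix. By Theorem 3.1.1(a), $\nu=0$ and $v^Tx=0$. Hence $v\ne0$ and $(f''(x)-\lambda I)v=0$. Since $f''(x)$ is symmetric, $v^T$ annihilates every column of the matrix, a contradiction. ∎

In particular, the nonsingularity assumptions of Rauch [1971; Theorems 1.2.21, 3.3.2 and 3.3.4] hold at no nontrivial solution. Changing the continuation parameter to the norm or to arclength does not help, since every square matrix obtained by appending one row is singular.

The same behavior occurs at any eigenvalue of even multiplicity at least four, although such an eigenvalue is always a bifurcation point (see Rauch [1971; Theorem 1.3.8]).

**Corollary 3.2.2** Let $T$ be a symmetric matrix with an eigenvalue $\lambda_0$ of even multiplicity $m\ge4$. There is an even smooth $f$, agreeing with $\frac12x^TTx$ to infinite order at $0$, with the following property. Among the solutions of (I1) for which $\lambda$ is not one of the other eigenvalues of $T$, every connected set has constant $|x|$ and $\lambda$. If $m\ge6$, every such set is a single point.

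**Proof.** Write $x=y+z$, with $y$ in the eigenspace of $\lambda_0$ and $z$ orthogonal to it. Put $f(x)=\frac12x^TTx+h(y)$, with $h$ from Theorem 3.1.1 in dimension $m$. Then (I1) becomes

$$(T-\lambda I)z=0,\qquad h'(y)^T=(\lambda-\lambda_0)y.$$

The first equation forces $z=0$. The second is the problem of Theorem 3.1.1 with the eigenvalue shifted. ∎
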